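# Linear Shortfall Regression with a Hölder Risk Threshold: Minimax Exponents and the Root-n Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies linear regression of the expected shortfall when the risk threshold, a conditional expectile or value at risk (VaR) at a fixed level $p\ne1/2$, is left nonparametric. The observations are independent and have bounded conditional second moments. The threshold is a $\beta$-Hölder function of $d$ scores of the covariate, whose small-ball probabilities have order $h^d$. Near the threshold, the conditional density is bounded below and is $s$-Hölder in the response. Put $j=1$ for the expectile and $j=2$ for the VaR. Over this class, with sufficiently large constants, the minimax risk for the least squares shortfall coefficient is $n^{-r+o(1)}$, where
$$r=\min\Big\{\frac12,\ \frac{j\beta}{d},\ \frac{(j+s)\beta}{2\beta+d}\Big\}.$$
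The root-$n$ rate is attainable when $\beta$ exceeds $d/\{2(j-1+\min(s,1))\}$. Below this value it is unattainable, even if the shortfall is known to be constant. The upper bounds use a new estimator that corrects the threshold over a sequence of shrinking neighborhoods.

**Keywords:** expected shortfall; expectile regression; conditional quantile; minimax rate; bias correction; semiparametric estimation

## 1. Introduction

The expected shortfall (ES) is the mean loss beyond a risk threshold. The threshold is usually the VaR. Alamari, Almulhim, Kaid and Laksaci [1] replaced it by the conditional expectile [2] and studied a nearest neighbor estimator with a functional covariate. Their rate deteriorates with the dimension of the covariate. They proposed a single-index structure as a way to improve it, and also left the partial and parametric cases open. This raises a basic question: how much is gained by a model for the shortfall, when the threshold that defines it remains unknown?

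The first line of related work concerns ES regression with a VaR threshold. Joint models for the two quantities were studied in [3]. The two-step method of [4,5] regresses a pseudo-response whose bias is quadratic in the error of the fitted VaR, and [6] gives a nonparametric version. The usual root-$n$ analysis of this method requires a VaR error of order $o(n^{-1/4})$, that is, $\beta>d/2$. Recently, [7] fitted a linear ES without a linear VaR, starting from nonparametric initial estimators. We know of no earlier result that identifies the smoothness needed for root-$n$ shortfall regression, for either threshold.

The second line concerns nonlinear functionals. For quadratic functionals the critical smoothness is $d/4$ [8]. Higher-order influence functions extend this phenomenon to many semiparametric problems [9,10], and [11,12] treat bilinear functionals without smoothness of the design density. At the other extreme, the plug-in rate for the $L_1$ norm can be improved only logarithmically [13]. The shortfall lies between these cases, and the regularity of the response density decides where.

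We work with independent data and bounded conditional second moments, at a fixed level $p\neq 1/2$. The threshold is $\beta$-Hölder in $d$ scores with small-ball probabilities of order $h^d$. Near the threshold, the conditional density is bounded below and $s$-Hölder in the response. Nothing else is assumed smooth in the covariate. For sufficiently large class constants, we determine the minimax exponent of the least squares shortfall coefficient for all $\beta>0$, $s\ge0$ and $d\ge1$. The root-$n$ rate holds above the following values of $\beta$ and fails below them, whether or not the linear model is correct.

| Density in the response | VaR threshold | Expectile threshold |
|---|---|---|
| bounded ($s=0$) | $d/2$ | $\infty$ |
| Hölder, $0<s<1$ | $d/(2+2s)$ | $d/(2s)$ |
| Lipschitz or smoother | $d/4$ | $d/2$ |

Thus the familiar value $d/2$ cannot be lowered for bounded densities, whereas any Hölder regularity lowers it. Above the boundary, our VaR-based estimator has the same normal limit as the two-step estimator that knows the VaR. Our main lower bound uses only constant shortfalls, so it also applies to single-index and partially linear models.

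The difficulty in the upper bound is that the bias involves the conditional density at the threshold. This density is rough in the covariate, and a narrow window for estimating it is too noisy in a small neighborhood. We therefore split the threshold error over many radii and give each piece its own window. The construction borrows sample splitting and series inversion from [11,12], and nested iteration from multigrid methods [14]. The lower bounds use moment matching [13,15] and designs supported on separated cubes [16,17]. Their new ingredient is a perturbation that keeps the shortfall exactly constant under both hypotheses while arbitrarily many moments agree.

Section 2 defines the model and the estimator. Section 3 gives its convergence rate, and Section 4 proves optimality. Section 5 examines what correct specification adds at low smoothness. Section 6 concludes, and Section 7 proves the lemmas.

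## 2. Multi-Radius Estimator of Linear Shortfall Regression

Let $(A_1,B_1),\dots,(A_n,B_n)$ be independent copies of $(A,B)\in\mathcal F\times\mathbb R$. Two known measurable maps are attached to the covariate. The scores $X=X(A)\in[0,1]^d$ define a semi-metric on $\mathcal F$, as principal components do in [1]. The vector of regressors $Z=Z(A)$ has first coordinate 1. We write $\|\cdot\|$ for the maximum norm on $\mathbb R^d$ and $|\cdot|$ for Euclidean and operator norms.

Fix $p\in(0,1)$ with $p\ne1/2$, and put
$$\psi(y)=|p-\mathbb 1_{y\le0}|\,y\quad(\text{expectile},\ j=1),\qquad \psi(y)=p-\mathbb 1_{y\le0}\quad(\text{VaR},\ j=2).$$
The threshold at $a$ is the zero of $\bar\psi(a,t)=\mathbb E[\psi(B-t)\mid A=a]$. We assume that it has the form $T(X(a))$, and abbreviate $T(X)$ to $T$. The shortfall is $ES(a)=\mathbb E[B\mid B>T,A=a]$. Our target minimizes the population version of the criteria in [1, Equation (9)]:
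$$\theta=\arg\min_\vartheta\mathbb E\big[(B-Z^\top\vartheta)^2\mathbb 1_{B>T}\big]=H^{-1}\Phi,\qquad H=\mathbb E[ZZ^\top\mathbb 1_{B>T}],\quad\Phi=\mathbb E[ZB\mathbb 1_{B>T}].$$
If the shortfall is linear in $Z$, then $ES(a)=Z(a)^\top\theta$. Set
$$\bar s=\min(s,1),\qquad r=\min\Big\{\frac12,\frac{j\beta}d,\frac{(j+s)\beta}{2\beta+d}\Big\},\qquad\beta^*=\frac d{2(j-1+\bar s)}\in(0,\infty].$$
Replacing $s$ by $\bar s$ does not change $r$.

**Radii and blocks.** The estimator uses two constants $\tau>0$ and $\omega\in(0,1)$, specified in (11). Put
$$h_0=\lceil n^{1/(2\beta+d)}\rceil^{-1},\qquad h_k=h_0\omega^k,\qquad b_k=\frac{\ln n}{\sqrt{nh_k^d}},\qquad\varepsilon=b_0\asymp h_0^\beta\ln n.$$
The radii $h_k$ decrease and the windows $b_k$ increase. If $s>0$, let $N$ be the largest $k$ with $b_k\le(\ln n)^{-4/\bar s}$. If $s=0$, let $N=0$. The sums over $k$ below are then empty, and the estimator is the usual plug-in or two-step estimator.

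Take $n$ even, discarding one observation if necessary. Split the sample into a training half and an evaluation half. In the training half choose disjoint blocks: $I_0$ of size $\lfloor n/4\rfloor$, and $I_k,I_k'$ of size $n_k=\lfloor n/\{16(N-k+1)^2\}\rfloor$ for $1\le k\le N$.

**Pilot.** Let $\phi$ be the vector of the $m$ monomials in $d$ variables of degree less than $\beta$, with the constant first. Partition $[0,1]^d$ into cubes of side $h_0$, and form $\lceil24\ln n\rceil$ groups of equal, maximal size in $I_0$. For each cube center $z$ and each group, compute the minimizer of least norm of
$$v\mapsto\sum_l\mathbb 1_{\|X_l-z\|\le2h_0}\,\mathcal L\Big(B_l-v^\top\phi\Big(\frac{X_l-z}{2h_0}\Big)\Big),\qquad\mathcal L(y)=\int_0^y\psi.$$
Take the coordinatewise median over the groups. For $x$ in the cube, call the resulting polynomial $\widehat T_x$, and put $\widehat T(x)=\widehat T_x(x)$.

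**Corrections.** Fix $x$, and define
$$\phi_k(x')=\phi\Big(\frac{x'-x}{h_k}\Big)\mathbb 1_{\|x'-x\|\le h_k},\qquad D_k(y,t)=\frac{\psi(y-t)-\psi(y-t-b_k)}{b_k}.$$
For $k=1,\dots,N$, set
$$\begin{aligned}\xi_k(x',y)&=\psi\big(y-\widehat T_x(x')\big)-\sum_{1\le i<k}D_i\big(y,\widehat T_x(x')\big)\,\phi_i(x')^\top\hat v_i,\\ \hat v_k&=\frac\tau{n_kh_k^d}\sum_{l\in I_k}\phi_k(X_l)\,\xi_k(X_l,B_l).\end{aligned}\tag{1}$$
Let $\hat\delta_k(x)$ be the first coordinate of $\hat v_k$, and put $\widehat\Delta=\sum_k\hat\delta_k$. This estimates $\Delta=T-\widehat T$. The blocks $I_k'$ give second copies $\hat\delta_k'$ and $\widehat\Delta'$.

**Coefficient.** All fitted functions are now evaluated at the score $X$ of an observation in the evaluation half. For the expectile, use the corrected indicator
$$\hat\chi=\mathbb 1_{B>\widehat T}-\sum_{k=1}^N\frac{\hat\delta_k}{b_k}\mathbb 1_{\widehat T<B\le\widehat T+b_k},$$
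and let $\widehat H$ and $\widehat\Phi$ be the averages of $ZZ^\top\hat\chi$ and $ZB\hat\chi$.

For the VaR, start from the pseudo-response $Y(t)=(1-p)t+(B-t)_+$ of [4,5], and put
$$\widehat Y=Y(\widehat T)-\frac12\psi(B-\widehat T)(\widehat\Delta+\widehat\Delta')+\frac12\sum_{i,k=1}^ND_{\min(i,k)}(B,\widehat T)\,\hat\delta_i\hat\delta_k'.$$
Let $\widehat H$ and $\widehat\Phi$ be the averages of $(1-p)ZZ^\top$ and $Z\widehat Y$.

In both cases, exchange the two halves and average the two versions of $(\widehat H,\widehat\Phi)$. The estimator $\hat\theta$ is $\widehat H^{-1}\widehat\Phi$, projected on the ball of radius $M^5$, with $M$ as below. It is zero if $\widehat H$ is singular.

## 3. Convergence Rate

For $\alpha>0$, the $C^\alpha$ norm is the maximum of the sup norms of the derivatives of order less than $\alpha$ and the $(\alpha-\lceil\alpha\rceil+1)$-Hölder constants of the highest of them. The $C^0$ norm is the sup norm, with no continuity required. Let $\mu$ be the law of $X$ and $S$ its support. For a constant $M>1$, we assume the following.

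- **(H1)** $M^{-1}h^d\le\mathbb P(\|X-x\|\le h)\le Mh^d$ for all $x\in S$ and $0<h\le1$.
- **(H2)** The function $T$ has $C^\beta$ norm at most $M$ on $[0,1]^d$.
- **(H3)** Almost surely, $\mathbb E[B^2\mid A]\le M$, and on $[T-1/M,T+1/M]$ the conditional law of $B$ has a density $f(\cdot\mid A)\ge1/M$ with $C^s$ norm at most $M$.
- **(H4)** $|Z|\le M$ almost surely, and $\mathbb E[ZZ^\top]\succeq M^{-1}I$.

Let $\mathcal P$ be the class of these laws. Positive constants $c,C$ depend only on $p,d,\beta,s,M$ and the known maps. All bounds are for sufficiently large $n$.

*Comments on the hypotheses.* (H1) is a uniform small-ball condition of the type used in [1], with order $h^d$. The support is unknown and may be disconnected. (H3) concerns the response variable only, so $f(y\mid a)$ may be merely measurable in $a$. Heavy tails with finite variance are allowed. Since $\mathbb P(B>T\mid A)\ge M^{-2}$, we have $H\succeq M^{-3}I$ and $|\theta|<M^5$.

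**Theorem 1.** *Under (H1)–(H4),*
$$\sup_{\mathcal P}\mathbb E|\hat\theta-\theta|\le Cn^{-1/2}+C(\ln n)^C\Big(n^{-j\beta/d}+n^{-(j+\bar s)\beta/(2\beta+d)}\Big).$$
*The right side is $O(n^{-1/2})$ if $\beta>\beta^*$. For the VaR threshold with $\beta>\beta^*$, every fixed law in $\mathcal P$ satisfies*
$$\sqrt n(\hat\theta-\theta)\Rightarrow\mathcal N(0,H^{-1}\Sigma H^{-1}),\qquad\Sigma=\mathbb E\big[ZZ^\top\{Y(T)-(1-p)Z^\top\theta\}^2\big].$$

**Proof of Theorem 1.** We may suppose $s\le1$. By the projection and the bound on $H$,
$$|\hat\theta-\theta|\le C\min\{1,|\widehat H-H|+|\widehat\Phi-\Phi|\}.$$
It is enough to treat one assignment of the halves. Let $P_x$ be the Taylor polynomial of $T$ at $x$, of degree less than $\beta$.

**Lemma 1.** *With probability at least $1-1/n$, the following hold for all $x\in S$. First, $|\widehat T_x(x')-T(x')|\le\varepsilon$ whenever $x'\in[0,1]^d$ and $\|x'-x\|\le h_0$. Second, $P_x-\widehat T_x=\phi((\cdot-x)/h_0)^\top v^*(x)$ with $|v^*(x)|\le\varepsilon$.*

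The exceptional event contributes $O(1/n)$ to the risk. From now on, condition on a pilot with these properties.

Put $w(a,t)=-\partial_t\bar\psi(a,t)$ and $w(a)=w(a,T)$. For the VaR, $w(a,t)=f(t\mid a)$. For the expectile, $w(a,t)=p\,\mathbb P(B>t\mid a)+(1-p)\mathbb P(B\le t\mid a)$. On the interval in (H3), both lie in $[\min(p,1-p,1/M),M]$ and have bounded $C^s$ norm. Hence, for $|t-T|\le\varepsilon$ and $0\le k\le N$,
$$\begin{aligned}\bar\psi(a,t)&=w(a)(T-t)+O(\varepsilon^{1+s}),&\mathbb E[\psi(B-t)^2\mid a]&\le C,\\ \mathbb E[D_k(B,t)\mid a]&=w(a)+O(b_k^s),&\mathbb E[D_k(B,t)^2\mid a]&\le C/b_k.\end{aligned}\tag{2}$$
For the VaR, $\mathbb E[Y(t)\mid a]$ has derivative $-\bar\psi(a,t)$, and therefore
$$\mathbb E[Y(t)\mid a]=\mathbb E[B\mathbb 1_{B>T}\mid a]+\tfrac12w(a)(T-t)^2+O(\varepsilon^{2+s}).\tag{3}$$

If $s=0$, the bias is $O(\varepsilon^j)$ by (H3) and (3). The averaged variables have bounded second moments, and $|\widehat Y-Y(T)|\le\varepsilon$. This proves all the assertions in that case.

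Let $s>0$ and put $\eta_k=\varepsilon\omega^{k\beta}+\varepsilon^{1+s}\ln^2n$. By construction,
$$N\le C\ln n,\quad b_N\le b_N^s\le(\ln n)^{-4},\quad h_N^d\le C(\ln n)^C/n,\quad\eta_k\le2\varepsilon\le2b_k.\tag{4}$$
The sequences $b_i^s\varepsilon\omega^{i\beta}$ and $b_i^s\varepsilon^2\omega^{2i\beta}$ are geometric in $i$, so their maxima over an interval occur at an endpoint. Together with (4), this gives
$$\sum_{i\le k}b_i^s\eta_i\le\frac{C\eta_k}{\ln n},\qquad\max_{i\le N}b_i^s\eta_i^2\le C(\varepsilon^{2+s}+\eta_N^2).\tag{5}$$

For a random scalar or vector field $U$ on $S$, define the seminorm
$$[U]=\sup\Big\{\mathrm{sd}\Big(\int\lambda^\top U\,d\mu\Big):\ \lambda\text{ nonrandom},\ \int|\lambda|^2d\mu\le1\Big\}.$$

**Lemma 2.** *Let $0<s\le1$. Uniformly in $x\in S$ and $1\le k\le N$,*
$$|\mathbb E\hat\delta_k(x)|\le C\eta_k,\qquad\mathbb E\hat\delta_k(x)^2\le Cb_k^2,\qquad[\hat\delta_k]\le Cn^{-1/2}\ln n,$$
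$$|\mathbb E\widehat\Delta(x)-\Delta(x)|\le C\eta_N,\qquad\mathbb E\{\widehat\Delta(x)-\Delta(x)\}^2\le Cb_N^2,\qquad[\widehat\Delta]\le Cn^{-1/2}.$$

*Expectile.* For $q\in\{0,1\}$, the conditional mean of $B^q(\hat\chi-\mathbb 1_{B>T})$, given $A$ and the training half, is
$$T^qf(T\mid A)(\Delta-\widehat\Delta)+\sum_k\gamma_k(A)\hat\delta_k+O(\varepsilon^{1+s}),\qquad|\gamma_k|\le Cb_k^s.$$
This follows by integrating $y^qf(y\mid A)$ from $\widehat T$ to $T$ and from $\widehat T$ to $\widehat T+b_k$. The coefficients and the remainder depend only on $A$ and the pilot.

Multiply by an entry of $Z$ or $ZZ^\top$ and integrate over $A$. By Lemma 2, (4) and (5), the result has mean $O(\eta_N)$ and standard deviation at most
$$Cn^{-1/2}(1+Nb_N^s\ln n)\le Cn^{-1/2}.$$
Moreover, $B^q\hat\chi$ has $L_2$ norm at most $C+C\sum_kb_k^{1/2}\le C$. The evaluation average therefore adds an error $O(n^{-1/2})$. The total is $O(n^{-1/2}+\eta_N)$, as required.

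*VaR.* By (2) and (3), twice the conditional mean of $\widehat Y-Y(T)$ is
$$w(A)(\widehat\Delta-\Delta)(\widehat\Delta'-\Delta)+\sum_{i,k}\gamma_{\min(i,k)}(A)\hat\delta_i\hat\delta_k'+\varrho(A)(\widehat\Delta+\widehat\Delta')+O(\varepsilon^{2+s}),\tag{6}$$
where $|\gamma_k|\le Cb_k^s$ and $|\varrho|\le C\varepsilon^{1+s}$. Again, the coefficients and the remainder depend only on $A$ and the pilot.

Let $U,U'$ be independent fields and let $g$ be nonrandom with $|g|\le1$. Writing $UU'=(U-\mathbb EU)U'+(\mathbb EU)U'$ shows that
$$\mathrm{sd}\Big(\int gUU'd\mu\Big)\le[U]\sup_x\{\mathbb EU'(x)^2\}^{1/2}+[U']\sup_x|\mathbb EU(x)|.$$
Multiply (6) by an entry of $Z$ and integrate over $A$. By Lemma 2, the standard deviation of the result is at most $CN^2b_Nn^{-1/2}\ln n=o(n^{-1/2})$. By the independence of the two copies and (5), its mean is at most $CN^2(\eta_N^2+\varepsilon^{2+s})$ in modulus.

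Finally, $\widehat Y-Y(T)$ has $L_2$ norm at most $C(b_N+N^2b_N^{3/2})=o(1)$. Thus replacing $\widehat Y$ by $Y(T)$ changes the evaluation average, in $L_1$, by at most
$$o(n^{-1/2})+C(\eta_N^2+\varepsilon^{2+s})\ln^2n.$$
This proves the risk bound. If $\beta>\beta^*$, the last expression is $o(n^{-1/2})$. The central limit theorem for the least squares regression of $Y(T)/(1-p)$ on $Z$ then gives the limit law. $\square$

## 4. Minimax Optimality

Let $\mathcal P_{\rm const}\subset\mathcal P_{\rm lin}\subset\mathcal P$ be the subclasses in which the shortfall is constant and linear in $Z$, respectively. Put
$$\mathcal R_n(\mathcal Q)=\inf_{\tilde\theta}\sup_{\mathcal Q}\mathbb E|\tilde\theta-\theta|,$$
where the infimum is over all estimators. For lower bounds, the covariate space must be rich enough.

- **(H5)** There is a measurable $\sigma:[0,1]^d\to\mathcal F$ with $X(\sigma(x))=x$, such that the coordinates of $Z\circ\sigma$ are continuous and linearly independent.

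For example, this holds when $A=X$ and $Z=1$ or $Z=(1,X)$. Below, $M_0$ depends only on $p,d,\beta,s$ and the known maps.

**Theorem 2.** *Assume (H5) and $M\ge M_0$. Then*
$$\mathcal R_n(\mathcal P_{\rm const})\ge c\Big\{n^{-1/2}+\Big(\frac{n^{-\beta/(2\beta+d)}}{\ln n}\Big)^{j+s}+n^{-2j\beta/(2j\beta+d)}\Big\},\tag{7}$$
$$\mathcal R_n(\mathcal P)\ge n^{-j\beta/d}e^{-C\sqrt{\ln n}}.\tag{8}$$
*The bound (7) also holds for estimating the function $ES$ in $L_1(P_A)$ over $\mathcal P_{\rm const}$.*

Comparing the exponents in Theorems 1 and 2 gives the main conclusion.

**Corollary 1.** *Assume (H5) and $M\ge M_0$.*

1. *For all $\beta>0$ and $s\ge0$, $\mathcal R_n(\mathcal P)=n^{-r+o(1)}$.*
2. *For each of $\mathcal P_{\rm const}$, $\mathcal P_{\rm lin}$ and $\mathcal P$, the minimax risk has order $n^{-1/2}$ if $\beta>\beta^*$. If $\beta<\beta^*$, it exceeds $n^{-1/2}$ by a positive power of $n$.*
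3. *If $2j\beta\ge sd$, all three risks equal $n^{-r}$ up to powers of $\ln n$.*

Single-index and partially linear models for the shortfall contain the constants. Hence, over the laws in $\mathcal P$ that satisfy such a model, no estimator of $ES$ has an $L_1$ exponent larger than $(j+s)\beta/(2\beta+d)$. For fixed $\beta$ and $s$, this tends to zero as $d$ grows. A structural model for the shortfall alone therefore does not remove the curse of dimensionality.

**Proof of Theorem 2.** Choose $\pi_0\in(0,1)$ so that the uniform law on $\mathcal I=[\pi_0-1,\pi_0]$ has threshold zero. Its shortfall is $\theta_0=\pi_0/2$. Put $\kappa=\min(\pi_0,1-\pi_0)/2$. Call a density on $\mathcal I$ *admissible* if it lies between $1/2$ and $3/2$, has $C^s$ norm at most 2 on $[-\kappa,\kappa]$, and has its threshold in $[-\kappa/2,\kappa/2]$. Such densities satisfy (H3) for large $M$. If $f$ has threshold $t$, write
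$$\Psi(f)=\int_{y>t}(y-\theta_0)f,\qquad\Pi(f)=\int_{y>t}f,$$
so that its shortfall is $\theta_0+\Psi(f)/\Pi(f)$. We need three constructions.

**Lemma 3.** *There are constants $c,C$ with the following property. For every integer $L\ge1$ and every $u>0$ with $Lu\le c$, there are admissible densities $f_0,\dots,f_L$ such that:*

- *$f_i$ has threshold $iu$;*
- *its shortfall is $\theta_0$ for even $i$ and $\theta_0+cu^{j+s}$ for odd $i$;*
- *$f_i(y)$ is a polynomial of degree at most two in $i$, and $|f_i-f_0|\le CLu$.*

**Lemma 4.** *For small $u>0$ there are admissible densities $f_\pm,f_\pm'$ with thresholds $O(u)$ such that $f_\pm$ have shortfall $\theta_0$, and $f_\pm'$ have a common shortfall at distance at least $cu^j$ from $\theta_0$. For every $\nu\ge0$, the squared Hellinger distance between $\frac12\sum_\pm f_\pm^{\otimes\nu}$ and $\frac12\sum_\pm(f_\pm')^{\otimes\nu}$ is at most $C\nu(\nu-1)u^{2j}$.*

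*There is also a bounded $g_2$ such that, for small $z$, the density $1+zg_2$ is admissible, with threshold zero and shortfall $\theta_0+z/\pi_0$.*

**Lemma 5.** *There are constants $a_0\ne0$, $a_1$ and $\gamma>0$ with the following property. For small $u>0$ there are admissible densities $f_\lambda$, affine in $\lambda\in[0,1]$, with thresholds $O(u)$ and, uniformly in $\lambda$,*
$$\Psi(f_\lambda)=\frac{a_0u^j}{1+\gamma\lambda}+O(u^{j+1}),\qquad\Pi(f_\lambda)=\pi_0+a_1\lambda+O(u).$$

*The design.* Let $1/h$ be a large integer. Partition $[0,1]^d$ into $K=h^{-d}$ cubes, and let $Q_1,\dots,Q_K$ be the concentric cubes of side $h/2$. Take $X$ uniform on their union and $A=\sigma(X)$. Then (H1) holds with constant $4^d$. The law of $X$ tends weakly to the uniform law as $h\to0$, so (H5) gives (H4).

On each $Q_l$, use one admissible conditional density, with threshold $t_l$. If $|t_l|\le ch^\beta$ for a small $c$, then (H2) holds. Indeed, take for $T$ the sum of disjoint rescaled smooth bumps, the $l$th being equal to $t_l$ on $Q_l$.

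Our priors choose these densities independently across cubes. Given the design, the mixture law of the responses is then a product over cubes. We use Le Cam's method with two priors [18, Section 2.7.4]. If the priors place the target in two sets at distance $\delta$, each with probability at least $9/10$, and the mixtures have total variation distance at most $1/2$, then the minimax risk is at least $c\delta$.

Let $\mathsf P_0$ and $\mathsf P_1$ give mass $2^{1-L}\binom Li$ to the even and to the odd $i\in\{0,\dots,L\}$, respectively. They agree on all polynomials of degree less than $L$.

*Second term of (7).* Take $h=h_0$, $J=\lceil2\ln n\rceil$, $L=2J+1$ and $u=c'h^\beta/L$, with $c'$ small. In each cube use $f_i$ from Lemma 3, with $i$ drawn from $\mathsf P_0$ or from $\mathsf P_1$. Under either prior the shortfall is constant, and the two constants differ by $cu^{j+s}$.

With probability tending to one, every cube contains at most $2nh^d$ observations. Consider a cube with $\nu\le2nh^d$ observations, and write $f_i=f_0(1+\ell_i)$. Then $\int\ell_if_0=0$, and $\nu\sup_{i,y}\ell_i(y)^2\le e^{-2}$ for small $c'$.

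Expand $\prod_{l\le\nu}\{1+\ell_i(y_l)\}$ over subsets of observations. Distinct subsets give orthogonal terms in $L_2(f_0^{\otimes\nu})$. A subset of size at most $J$ gives a polynomial in $i$ of degree less than $L$, which cancels between the priors. The squared $L_2$ distance between the two likelihood ratios is thus at most
$$4\sum_{k>J}\binom\nu k\sup_{i,y}|\ell_i(y)|^{2k}\le Ce^{-2J}.$$
Each cube contributes at most $Cn^{-2}$ to the total variation distance, and $K\le Cn$. This proves the second term.

*Other terms of (7).* Take $1/h=\lceil n^{2/(2j\beta+d)}\rceil$ and $u=c'h^\beta$, and use Lemma 4 with independent uniform signs. The cube counts satisfy $\mathbb E\sum_l\nu_l(\nu_l-1)\le n^2h^d$. Hence the squared Hellinger distance between the mixtures is at most $Cn^2h^du^{2j}\le C(c')^{2j}$. For small $c'$, this gives the third term. Comparing the densities $1$ and $1+c'n^{-1/2}g_2$ gives the first.

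In these three comparisons the law of $A$ is the same under both priors and the shortfalls are constant. The bounds therefore hold in $L_1(P_A)$ as well.

*Proof of (8).* Take
$$1/h=\big\lceil(ne^{2\sqrt{\ln n}})^{1/d}\big\rceil,\qquad L=\lceil\sqrt{\ln n}\rceil,\qquad u=c'h^\beta.$$
In each cube use $f_{i/L}$ from Lemma 5, with $i$ drawn from $\mathsf P_0$ or from $\mathsf P_1$. The mixtures coincide unless some cube contains at least $L$ observations. This event has probability at most $K(n/K)^L\le Kn^{-2}\to0$.

Let $\mathbf e$ be the first coordinate vector, and let $\Pi_l,\Psi_l$ be the values of $\Pi,\Psi$ in $Q_l$. Then
$$\theta-\theta_0\mathbf e=\Big(\sum_l\Pi_l\int_{Q_l}ZZ^\top d\mu\Big)^{-1}\sum_l\Psi_l\int_{Q_l}Z\,d\mu.$$
Since $\mathbb EZ=\mathbb E[ZZ^\top]\mathbf e$, Chebyshev's inequality gives, under the prior $\iota\in\{0,1\}$,
$$\theta-\theta_0\mathbf e=u^j\Big\{\frac{a_0}{\pi_0+a_1/2}\,\mathbb E_{\mathsf P_\iota}\Big[\frac1{1+\gamma i/L}\Big]\mathbf e+O_P(u+K^{-1/2})\Big\}.$$
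The two expectations differ by
$$2^{1-L}\sum_{i=0}^L\binom Li\frac{(-1)^i}{1+\gamma i/L}=2^{1-L}\prod_{i=1}^L\frac{\gamma i/L}{1+\gamma i/L}\ge e^{-CL}.$$
This dominates $u+K^{-1/2}$. The targets are therefore separated by $cu^je^{-CL}$ with probability tending to one, which proves (8). $\square$

## 5. The Correctly Specified Model at Low Smoothness

The restriction $2j\beta\ge sd$ in Corollary 1(3) cannot simply be dropped. If the linear model is correct, observations may be reweighted without changing the target. This allows the use of rare, very close pairs, as in variance estimation [16].

**Theorem 3.** *Suppose that $\beta\le1$, $0\le s\le3/4$, and $Z$ is a Lipschitz function of $X$. Assume (H5) and $M\ge M_0$. Up to powers of $\ln n$,*
$$\mathcal R_n(\mathcal P_{\rm lin})\asymp n^{-\min\{1/2,\ (j+s)\beta/(2\beta+d)\}}.$$
*In this range, correct specification improves the exponent exactly when $2j\beta<sd$.*

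**Proof of Theorem 3.** By Theorems 1 and 2, only the upper bound for $2j\beta<sd$ remains. Condition on the pilot of Lemma 1, which is now piecewise constant. Refine its partition into cubes of side $h\asymp h_0^{1+s/j}$. For two evaluation observations in the same small cube, with pilot value $t$, define
$$U_{12}(\vartheta)=Z_1(B_1-Z_1^\top\vartheta)\big\{\mathbb 1_{B_1>t}D_0(B_2,t)-\varepsilon^{-1}\mathbb 1_{t<B_1\le t+\varepsilon}\,\psi(B_2-t)\big\}$$
for the expectile, and
$$U_{12}(\vartheta)=Z_1\big\{(Y_1(t)-(1-p)Z_1^\top\vartheta)D_0(B_2,t)-\tfrac12\psi(B_1-t)\psi(B_2-t)\big\}$$
for the VaR. Set $U_{12}=0$ for observations in different cubes. Let $\bar U(\vartheta)$ be the average of $h^{-d}U_{12}(\vartheta)$ over ordered pairs of distinct observations. Estimate $\theta$ by the zero of this affine map, projected as before.

We first bound the bias. By (2), (3) and the linear model, $\mathbb E[U_{12}(\theta)\mid A_1,A_2]$ equals, for a pair in the same cube and up to $O(\varepsilon^{j+s})$,
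$$Z_1(T_1-Z_1^\top\theta)f(T_1\mid A_1)\,w_2(\Delta_1-\Delta_2)\qquad\text{or}\qquad\tfrac12Z_1w_1w_2\Delta_1(\Delta_1-\Delta_2),$$
respectively. The first expression is $O(h^\beta)$. After symmetrization, the second becomes $\frac14w_1w_2(Z_1\Delta_1-Z_2\Delta_2)(\Delta_1-\Delta_2)=O(h^{2\beta})$. Hence $|\mathbb E\bar U(\theta)|\le C\varepsilon^{j+s}$.

Next, minus the expected slope of $\bar U$ dominates $ch^{-d}\sum_Q\mu(Q)\int_QZZ^\top d\mu$. The cubes with $\mu(Q)<h^d/(2M^3)$ have total mass at most $1/(2M^3)$. By (H4), this matrix therefore dominates $cI$.

Finally, $U_{12}(\theta)$ and its slope have second moments at most $C/\varepsilon$ given $A_1,A_2$. The variance formula for $U$-statistics bounds the variances of $\bar U(\theta)$ and of its slope by
$$\frac C{n\varepsilon}+\frac C{n^2h^d\varepsilon}\le C\big(\alpha^{1+d/\beta}+\alpha^{3+(1-s/j)d/\beta}\big),\qquad\alpha=h_0^\beta.$$
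Since $d/\beta>2j/s$ and $s\le3/4$, both exponents are at least $1+2j/s\ge2(j+s)$. The estimator thus has risk $O(\varepsilon^{j+s})$. $\square$

## 6. Conclusions and Prospects

Under (H1)–(H5), with large class constants, the minimax exponent for the least squares shortfall coefficient has three regimes. The exponent $1/2$ reflects ordinary sampling error. The exponent $j\beta/d$ comes from variation of the threshold between neighboring observations. The exponent $(j+s)\beta/(2\beta+d)$ comes from roughness of the response density on the scale of the threshold error, and it persists when the shortfall is constant.

Several questions remain open. The bounds do not identify the subpolynomial factors, so they do not decide root-$n$ estimability at $\beta=\beta^*$. For a correctly specified model with $2j\beta<sd$, the exponent is determined only in the range of Theorem 3. The lower bounds use disconnected supports, and are not claimed for the smaller class of design densities bounded below on the whole cube. The estimator uses $\beta$, $s$ and $M$, and its finite-sample behavior has not been examined. Adaptation, dependent data and a limit law for the expectile case are natural next steps.

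## 7. Proofs of the Intermediate Results

We begin with a bound on local Gram matrices. By (H1), $\mu$ has a Lebesgue density bounded by $M$. Suppose that the ball of radius $h$ about $z$ has mass at least $(h/2)^d/M$. For every weight $\tilde w$ with values in $[\min(p,1-p,1/M),M]$,
$$c_1I\preceq h^{-d}\,\mathbb E\Big[\tilde w\,(\phi\phi^\top)\Big(\frac{X-z}h\Big)\mathbb 1_{\|X-z\|\le h}\Big]\preceq C_1I.\tag{9}$$
The upper bound is immediate. For the lower bound, a nonzero polynomial vanishes on a null set. Compactness of the unit sphere then gives $c>0$ such that
$$\mathrm{Leb}\{x\in[-1,1]^d:|v^\top\phi(x)|\le c\}\le2^{-d-1}M^{-2}\qquad\text{for all }|v|=1.\tag{10}$$
After rescaling, the set in (10) carries at most half the mass of the ball, which proves (9). The constants of the estimator are
$$\tau=\frac1{2C_1},\qquad\rho=1-\tau c_1\in[1/2,1),\qquad\omega=\rho^{1/(2\beta)}.\tag{11}$$

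**Proof of Lemma 1.** We use the standard convexity argument [19] and median amplification. Fix a cube that meets $S$, with center $z$, and a group of size $\nu$. Put $u=\varepsilon/\sqrt{\ln n}$, so that $h_0^\beta+(\nu h_0^d)^{-1/2}\le Cu$.

Let $F(v)$ be the increment of the group's criterion when $v$ is added to the coefficients of $P_z$, divided by $\nu h_0^d$. The function $F$ is convex and $F(0)=0$. For small $|v|$, Taylor's formula, (9) and (H3) give
$$c|v|^2-Cu|v|\le\mathbb EF(v)\le C|v|^2+Cu|v|,\qquad\mathrm{Var}\,F(v)\le Cu^2|v|^2.$$
For a constant $R\ge1$, put $G(v)=F(Ruv)/(Ru)^2$. At each fixed $v\in[-2,2]^m$, Chebyshev's inequality gives, with probability at least $1-C/R$,
$$c|v|^2-CR^{-1/2}\le G(v)\le C.$$

Apply this first at the vertices of $[-2,2]^m$. Convexity and $G(v)\ge-G(-v)$ then bound $|G|$ on that cube. Hence $G$ is Lipschitz on the unit ball, with a constant independent of $R$. Now apply it on a sufficiently fine fixed net of the unit sphere. For large $R$, we obtain $G>0$ on the sphere with probability at least $3/4$. On this event every minimizer of $F$ has norm less than $Ru$.

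By Hoeffding's inequality, more than half of the groups have this property with probability at least $1-n^{-3}$. The median then has error $O(u)$. Take a union bound over the at most $Cn$ cubes.

On $\{x'\in[0,1]^d:\|x'-x\|\le h_0\}$, both $P_z$ and $P_x$ are within $Ch_0^\beta$ of $T$. This set contains a cube of side $h_0$. Equivalence of norms on polynomials gives both assertions with the bound $Cu$, which is at most $\varepsilon$. $\square$

**Proof of Lemma 2.** Fix $x\in S$. Let $\Lambda$ be the diagonal matrix whose entry for a monomial of degree $q$ is $\omega^q$. Then $|\Lambda|\le1$, and $\phi_i=\Lambda^{k-i}\phi_k$ on the ball of radius $h_k$ for $i\le k$. Put
$$W_k=h_k^{-d}\,\mathbb E[w(A)\phi_k(X)\phi_k(X)^\top],\qquad E_0=-v^*,\qquad E_k=\Lambda E_{k-1}+\hat v_k.$$
The first coordinate of $E_N$ is $\widehat\Delta(x)-\Delta(x)$. By (9) and (11), $|I-\tau W_k|\le\rho$.

On the ball of radius $h_k$ we have $T-\widehat T_x=\phi_k^\top\Lambda^kv^*+O(h_k^\beta)$. Let $\zeta_k$ be $\hat v_k$ minus its conditional mean given the earlier blocks. Substituting (2) into (1) gives
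$$E_k=(I-\tau W_k)\Lambda E_{k-1}+r_k+\sum_{1\le i<k}R_{ki}(E_i-\Lambda E_{i-1})+\zeta_k.\tag{12}$$
Here $r_k$ and $R_{ki}$ are nonrandom given the pilot, and
$$|r_k|\le C(h_k^\beta+\varepsilon^{1+s})\le C\eta_k,\qquad|R_{ki}|\le Cb_i^s.$$
We apply (12) in three seminorms.

*Means.* We have $|E_0|\le\eta_0$ and $\rho\eta_{k-1}\le\sqrt\rho\,\eta_k$. Suppose that $|\mathbb EE_i|\le C_*\eta_i$ for $i<k$. By (12) and (5),
$$|\mathbb EE_k|\le\big(\sqrt\rho\,C_*+C+CC_*/\ln n\big)\eta_k.$$
For a sufficiently large fixed $C_*$ and large $n$, this is at most $C_*\eta_k$. Induction gives $|\mathbb EE_k|\le C\eta_k$, and hence $|\mathbb E\hat v_k|\le C\eta_k$.

*Pointwise fluctuations.* Put $y_k=\sup_x(\mathbb E|E_k-\mathbb EE_k|^2)^{1/2}$, so that $y_0=0$. Suppose that $y_i\le C_*b_i$ for $i<k$. Then $\hat v_i$ has $L_2$ norm at most $C(1+C_*)b_i$. A fresh observation is independent of these vectors. By Minkowski's inequality, (2) and (4), on $\{\|X-x\|\le h_k\}$,
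$$\mathbb E[\xi_k(X,B)^2\mid A]^{1/2}\le C+C(1+C_*)\sum_{i<k}b_i^{1/2}\le2C\tag{13}$$
for large $n$. The last constant does not depend on $C_*$. It follows that
$$\mathbb E|\zeta_k|^2\le\frac C{n_kh_k^d}\le\frac{CN^2}{nh_k^d}\le Cb_k^2.$$
Now (12) gives $y_k\le(\rho C_*+C+CC_*Nb_N^s)b_k$, which closes the induction for large $C_*$. This proves both second-moment bounds, and also (13) for every $k$.

*Integrated fluctuations.* Let $\int|\lambda|^2d\mu\le1$. Given the earlier blocks, $\int\lambda^\top\zeta_k\,d\mu$ is a centered average of $n_k$ independent copies of
$$\tau h_k^{-d}\int\lambda(x)^\top\phi_k^x(X)\,\xi_k^x(X,B)\,\mu(dx),$$
where the superscript shows the dependence on $x$. Only points with $\|x-X\|\le h_k$ contribute, and they have mass at most $Mh_k^d$. By the Cauchy–Schwarz inequality, (13) and (H1), this variable has second moment at most
$$Ch_k^{-d}\int|\lambda(x)|^2\,\mathbb E\big[\mathbb 1_{\|X-x\|\le h_k}\,\xi_k^x(X,B)^2\big]\mu(dx)\le C.$$
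Thus $[\zeta_k]\le Cn_k^{-1/2}$. Multiplication by a nonrandom matrix field of norm at most $c$ multiplies $[\cdot]$ by at most $c$. Therefore (12) yields
$$[E_k]\le\rho[E_{k-1}]+C\frac{N-k+1}{\sqrt n}+CNb_N^s\max_{i<k}[E_i],\qquad[E_0]=0.$$
Since $Nb_N^s\to0$, induction gives $\max_k[E_k]\le CN/\sqrt n$, which proves the bound on $[\hat\delta_k]$. The last term in the recursion is then $o(n^{-1/2})$ by (4). Iterating once more,
$$[E_N]\le Cn^{-1/2}\sum_{k\le N}\rho^{N-k}(N-k+1)\le Cn^{-1/2}.\qquad\square$$

**Perturbations used in Lemmas 3–5.** For any numbers $(m_0,m_1,m_2)$, there is a bounded function $g$ on $\mathcal I$, vanishing on $[-\kappa,\kappa]$, such that
$$\int g=0,\qquad\int_{y>0}g=m_0,\qquad\int_{y>0}yg=m_1,\qquad\int_{y<0}yg=m_2.$$
For $|t|\le\kappa$, the integral $\int\psi(y-t)g(y)\,dy$ equals $m_0$ for the VaR. For the expectile it equals $pm_1+(1-p)m_2-(2p-1)m_0t$.

Let $g_1$ correspond to $(1,0,0)$ for the VaR and to $(0,0,1/(1-p))$ for the expectile. Let $g_2$ correspond to $(0,1,-p/(1-p))$. In both cases,
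$$\int\psi(y-t)g_1=1,\qquad\int\psi(y-t)g_2=0\qquad(|t|\le\kappa).$$
For the uniform density, put $V(t)=-\int_{\mathcal I}\psi(y-t)\,dy$ and $w_0=p\pi_0+(1-p)(1-\pi_0)$. Direct integration gives
$$V(t)=\begin{cases}t&\text{(VaR)},\\ w_0t-(2p-1)t^2/2&\text{(expectile)},\end{cases}\qquad\int_t^{\pi_0}(y-\theta_0)\,dy=\theta_0t-\frac{t^2}2.\tag{14}$$
Finally, fix $G_0\in C_c^\infty(-\kappa,\kappa)$ that equals 1 near zero and whose moments of orders zero and one vanish on each half-line.

**Proof of Lemma 3.** Put $z(t)=t^2/2$ for the VaR and $z(t)=t^2/2-\theta_0t$ for the expectile. By (14), for small $t$ the density
$$f^{(t)}=1+V(t)g_1+z(t)g_2$$
has threshold $t$ and $\Psi(f^{(t)})=0$. Moreover, $\Pi(f^{(t)})$ equals $\pi_0$ for the VaR and $\pi_0-t$ for the expectile.

Choose $G\in C_c^\infty(-1,1)$ with $\int G=\int yG=0$ and
$$\Big(\int_{y>0}G,\ \int_{y>0}yG\Big)=\begin{cases}(0,1)&\text{(VaR)},\\(-1,0)&\text{(expectile)}.\end{cases}$$
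In both cases $\int\psi G=0$. With $t_i=iu$, define
$$g(y)=\sum_{\substack{1\le i\le L\\ i\text{ odd}}}\lambda_iu^sG\Big(\frac{y-t_i}u\Big),\qquad f_i=f^{(t_i)}+g.$$
The function $g$ is the same for all $f_i$. Hence $f_i$ is at most quadratic in $i$, and $|f_i-f_0|\le CLu$.

A bump that is not centered at $t_i$ lies on one side of $t_i$ and annihilates affine functions. It changes neither the threshold equation at $t_i$ nor $\Psi$ and $\Pi$. A bump centered at $t_i$ also leaves the threshold equation unchanged, because $\int\psi G=0$. So $f_i$ has threshold $t_i$, and its shortfall is $\theta_0$ for even $i$. For odd $i$,
$$\big(\Psi(f_i),\Pi(f_i)\big)=\begin{cases}(\lambda_iu^{2+s},\ \pi_0)&\text{(VaR)},\\ \big((\theta_0-t_i)\lambda_iu^{1+s},\ \pi_0-t_i-\lambda_iu^{1+s}\big)&\text{(expectile)}.\end{cases}$$
The ratio equals $cu^{j+s}$ if we take
$$\lambda_i=c\pi_0\quad\text{(VaR)},\qquad\lambda_i=\frac{c(\pi_0-t_i)}{\theta_0-t_i+cu^{1+s}}\quad\text{(expectile)}.$$
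In both cases $|\lambda_i|\le Cc$. The bumps have disjoint supports, so $g$ has $C^s$ norm at most $Cc$, uniformly in $L$ and $u$. For small $c$, all the $f_i$ are admissible. $\square$

**Proof of Lemma 4.** The assertion about $1+zg_2$ follows from the definition of $g_2$.

For the VaR, take $f_\pm=1$ and $f_\pm'=1\pm ug_1$. By (14), $f_\pm'$ has threshold $\pm u$ and shortfall $\theta_0-u^2/(2\pi_0)$. The chi-square divergence between the mixtures is
$$\sum_{k\ge2,\ k\text{ even}}\binom\nu k\Big(u^2\int g_1^2\Big)^k.$$
This is at most $C\nu(\nu-1)u^4$ if $\nu u^2\le1$, and it dominates the squared Hellinger distance. If $\nu u^2>1$, the claimed bound holds because that distance is bounded.

For the expectile, fix a small $\lambda>0$ and take
$$f_\pm=1\pm\lambda G_0,\qquad f_\pm'=1\pm(\lambda G_0+ug_1+zg_2).$$
The densities $f_\pm$ have threshold zero and shortfall $\theta_0$. Since $\int\psi(y-t)G_0=O(t^2)$, the thresholds of $f_\pm'$ are $t_\pm=\pm u/w_0+O(u^2)$. Neither they nor $\Pi(f_\pm')=\pi_0+O(u)$ depend on $z$. Also,
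$$\Psi(f_\pm')=(1\pm\lambda)(\theta_0t_\pm-t_\pm^2/2)\pm z.$$
There is therefore a value $z=O(u)$ that makes the two shortfalls equal. Their common difference from $\theta_0$ is
$$\frac{\Psi(f_+')+\Psi(f_-')}{\Pi(f_+')+\Pi(f_-')}=\frac{\lambda\theta_0u}{w_0\pi_0}+O(u^2).$$
The mixtures coincide for $\nu\le1$. For $\nu\ge2$, convexity and subadditivity bound their squared Hellinger distance by $C\nu u^2$. $\square$

**Proof of Lemma 5.** Fix a small $\gamma>0$. For the VaR, take $f_\lambda=1+\gamma\lambda G_0+ug_1$. Its threshold is $t=u/(1+\gamma\lambda)$, and $\Pi(f_\lambda)=\pi_0$. By (14),
$$\Psi(f_\lambda)=(1+\gamma\lambda)\Big(\theta_0t-\frac{t^2}2\Big)-\theta_0u=-\frac{u^2}{2(1+\gamma\lambda)}.$$

For the expectile, let $g_3$ correspond to $(m_0,m_1,m_2)=(1,\theta_0,-p\theta_0/(1-p))$. Put $a_1=\gamma w_0/(2p-1)$; this is the only place where $p\ne1/2$ is used. Take $f_\lambda=1+a_1\lambda g_3+ug_1$. Its threshold solves $V(t)+\gamma w_0\lambda t=u$, so
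$$t=\frac u{w_0(1+\gamma\lambda)}+O(u^2).$$
Moreover, $\Psi(f_\lambda)=\theta_0t-t^2/2$ and $\Pi(f_\lambda)=\pi_0+a_1\lambda-t$. These have the required form, with $a_0=\theta_0/w_0$. In both cases the densities are admissible for small $\gamma$ and $u$. $\square$
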